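# CONTINUOUS RELAXATION AND TIED MAXIMA

Claude

*Autonomous unpublished manuscript*

## A Tower Lower Bound on Exact Conditions for Equivalence

> Program testing can be used to show the presence of bugs, but never to show their absence!
>
> E. W. Dijkstra, 1970

## 1. MOTIVATION

Zucker, Leclerc and Mohammed [1] gave two conditions under which a relaxation process can be stopped and replaced by local maxima selection. The first says that the maximal labels receive more support than the others. The second says that labels tied for the maximum have identical compatibilities. The second is much stronger than necessary, since labels can stay tied without being copies of one another. We ask how far it can be weakened while the first is kept.

For any given network under the usual arithmetic rule, it can be replaced by finitely many polynomial equations that are both necessary and sufficient. One might expect these equations to be simple. While the ties hold, the first condition drives every other label to zero at least geometrically, so little seems left to happen.

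We show that no replacement of elementary size exists. Put tow(0) = 1 and tow(h+1) = 2^{tow(h)}. We construct a process with two nodes and O(h²) labels that satisfies the first condition. Its two maximal labels stay exactly tied for tow(h) iterations, after which one of them wins. For this network, any exact condition made of polynomial equations and inequalities has total degree at least tow(h)/4. Tower growth is the true order of the delay in the class containing the example, although we do not determine the height exactly. For rational data, deciding equivalence under the first condition is PSPACE-hard.

The construction rests on a result of separate interest. A relaxation process with strictly positive compatibilities can reproduce any regular automorphism of a compact real algebraic set, exactly and for all time. The labels that the first condition condemns to vanish can therefore carry out a long computation among themselves, and its outcome decides the tie.

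Our compatibilities are rational but not symmetric. The tower example uses irrational initial certainties. It also concerns exact ties, which are the only situation in which the second condition says anything.

## 2. BACKGROUND

Each node i carries a probability vector $p_i^k$ on its labels and has a set $J_i$ of neighbours. The arithmetic rule [2] is

$$p_i^{k+1}(\lambda)=\frac{p_i^k(\lambda)Q_i^k(\lambda)}{\sum_\eta p_i^k(\eta)Q_i^k(\eta)},\qquad Q_i^k(\lambda)=\sum_{j\in J_i}C_{ij}\sum_{\lambda'}r_{ij}(\lambda,\lambda')p_j^k(\lambda'),\tag{1}$$

where $C_{ij}>0$ and $0\le r_{ij}\le1$. Denominators are assumed nonzero. In [1] the outer sum may be replaced by a Mean and the inner sum by a Norm. We use (1) unless we say otherwise.

Let $M_i$ be the set of maximal labels of $p_i^0$, and $N_i$ the set of its other labels of nonzero certainty. The conditions of [1], imposed for all i and all $j\in J_i$, are:

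(i) $\sum_{\mu'\in M_j}r_{ij}(\mu,\mu')p_j^0(\mu')>\sum_\lambda r_{ij}(\nu,\lambda)p_j^0(\lambda)$ for $\mu\in M_i$ and $\nu\in N_i$;

(ii) $r_{ij}(\mu,\lambda)=r_{ij}(\mu',\lambda)$ for $\mu,\mu'\in M_i$ and $\lambda\in M_j\cup N_j$.

They imply that $M_i$ remains the set of maximal labels and that $p_i^k$ tends to the uniform distribution on $M_i$. We say that *equivalence holds* when both conclusions hold at every node.

A *twin process* has two nodes, each the only neighbour of the other, with the same matrix r and the same initial vector. Both nodes then follow the discrete replicator map

$$T_r(p)=\frac{p\circ rp}{p^{\mathsf T}rp},$$

where ∘ is the coordinatewise product.

The later theory of relaxation shows that strictly consistent labelings are attractors [3,4]. Such labelings are unambiguous, so this does not say which ties survive. Andrade, Frongillo and Piliouras [5] embed polynomial vector fields exactly in the *continuous-time* replicator equation. Their discrete-time simulation is approximate and has a bounded horizon, so it cannot preserve a tie.

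Novikov and Yakovenko [6] studied how long an orbit of a polynomial map can stay in a hypersurface before leaving it. They obtained a tower upper bound for dimension-preserving maps. Clemente et al. [7] proved it PSPACE-hard to decide whether a general polynomial recurrence is identically zero.

Lower bounds for general polynomial maps do not transfer to $T_A$ with A strictly positive, because such a map cannot erase anything (compare [8]). Indeed, suppose $T_Ax=T_Ay$ for positive probability vectors x and y. The numbers $x_\lambda/y_\lambda$ and the numbers $(Ax)_\lambda/(Ay)_\lambda$ then have the same ratio of maximum to minimum. The latter are averages of the former with positive weights, so x = y.

## 3. TIED LABELINGS AND THE DELAY THEOREM

We first identify the exact replacement for (ii).

**Tie Lemma.** *Under (i), equivalence holds if and only if, at every node i and every iteration, the labels of $M_i$ have equal certainties.*

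*Proof.* Necessity is immediate. For sufficiency, let $\pi_i^k$ be the common certainty. Choose θ < 1 such that each right side in (i) is at most θ times the left side. We claim that

$$p_i^k(\nu)/\pi_i^k\le\theta^kp_i^0(\nu)/\pi_i^0\qquad(\nu\in N_i).$$

If this holds at iteration k, then for $\mu\in M_i$ and $j\in J_i$,

$$\sum_\lambda r_{ij}(\nu,\lambda)p_j^k(\lambda)\le\frac{\pi_j^k}{\pi_j^0}\sum_\lambda r_{ij}(\nu,\lambda)p_j^0(\lambda)\le\theta\sum_{\mu'\in M_j}r_{ij}(\mu,\mu')p_j^k(\mu').$$

Thus $Q_i^k(\nu)\le\theta Q_i^k(\mu)$, which gives the claim at k+1. Both conclusions follow. ∎

After denominators are cleared, the ties at iteration k are polynomial equations in $p^0$. By Hilbert's basis theorem, finitely many of these equations imply the rest. For twin processes the method of [6] gives an explicit bound, which we include for comparison.

**Proposition.** *Consider a twin process with at most n labels per node and $r(\lambda,\lambda)>0$ for all λ. A tie that holds at iterations 0, …, tow(2n+1) holds forever.*

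*Proof.* Delete the labels of zero certainty; we may assume that n ≥ 2 remain. Put $P(x)=x\circ rx$ on $\mathbb C^n$ and $x^t=P^t(p^0)$, which is a positive multiple of $p^t$. Up to diagonal factors, the Jacobian of P at $x^t$ is I + S, where S is stochastic with positive diagonal. It is strictly diagonally dominant, hence invertible.

Let Y be the hyperplane of the tie, and suppose that the orbit first leaves Y at time K. Call an irreducible variety V *marked* if it contains one of $x^0,\dots,x^K$. Its *life* is the least k with $P^k(V)\not\subset Y$. Let $L_d$ be the largest life of a marked variety of dimension at least d. Then $L_n=0$ and $L_0\ge K$.

Put $k=L_{d+1}$, and let V be marked, of dimension at least d and life l > k. For $0\le i<l-k$, the closure $V_i$ of $P^i(V)$ is marked and has life l − i. It has the same dimension as V because the Jacobians are invertible. It lies in

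$$U=\{x:P^j(x)\in Y\text{ for }0\le j\le k\}.$$

A component of U containing $V_i$ is marked and has life greater than k. Its dimension is therefore at most d, so it equals $V_i$.

The $V_i$ are distinct, since their lives differ. By the Bézout inequality [9], equations of degree at most D in n variables define at most $D^n$ irreducible components. Hence $L_d\le k+2^{kn}$. For $E_d=4n(L_d+1)$ this gives

$$E_d\le2E_{d+1}2^{E_{d+1}/4}\le2^{E_{d+1}}.$$

Since $E_n=4n\le\mathrm{tow}(n+1)$, we obtain $K\le\mathrm{tow}(2n+1)$. ∎

Our main result is that a tower is needed even under (i).

**Delay Theorem.** *For every h ≥ 1 there are a rational compatibility matrix r of order O(h²) with positive diagonal, an integer q ≥ tow(h), and initial vectors $p^0(z)$ indexed by the complex numbers z with |z| = 1. The coordinates of $p^0(z)$ are real polynomials of degree at most two in Re z and Im z. The resulting twin processes have these properties:*

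*(a) for every z, condition (i) holds and there are exactly two maximal labels $\mu_1,\mu_2$;*

*(b) for every z, these labels are tied at iterations 0, …, tow(h);*

*(c) if $z^q=1$, equivalence holds;*

*(d) if $z^q\ne1$, then $p^k(\mu_1)\to1$.*

Thus, among twin processes with at most n labels, positive diagonal and condition (i), the longest temporary tie lies between tow(c√n) and tow(2n+1) for large n, where c > 0 is a constant.

**Corollary 1.** *Suppose that a Boolean combination of sign conditions on real polynomials $P_1,\dots,P_s$ in the initial certainties characterizes equivalence for this network, among labelings satisfying (i). Then $\sum_j\deg P_j\ge\mathrm{tow}(h)/4$.*

*Proof.* Each $P_j(p^0(z))$ is a trigonometric polynomial of degree at most $2\deg P_j$. It vanishes identically or has at most $4\deg P_j$ zeros. Every q-th root of unity must be a zero of one that does not vanish identically. Otherwise all the signs would be constant near that root, contradicting (c) and (d). ∎

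**Corollary 2.** *Examples satisfying (a)–(d), with real compatibilities, exist for every Mean and every $\ell^s$ Norm with 1 ≤ s < ∞. Here (i) is read with that Norm in place of the sums.*

*Proof.* With one neighbour, the Mean has no effect. Use the entrywise roots $r^{1/s}$ and an initial vector proportional to $p^0(z)^{1/s}$. The normalized s-th powers of the certainties then follow $T_r$. Ties, condition (i) and the two limits are preserved. ∎

**Hardness Theorem.** *For twin processes with rational data satisfying (i), it is PSPACE-hard to decide whether equivalence holds.*

Both theorems are proved in Sec. 5.

## 4. REVERSIBLE PROGRAMS AND THE SIMULATION THEOREM

A map on a real algebraic set is *regular* if its coordinates are quotients of polynomials whose denominators do not vanish on the set. A *gate* is a bijection Φ: X → X′ between compact real algebraic subsets of some $\mathbb R^d$, such that Φ and its inverse are regular.

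A *program* is a finite sequence of gates, each applied to a specified tuple of distinct real registers. Every register is used by some gate. One pass through the program is a *round*. A run is *legal* if every gate, in every round, receives an argument in its domain. We write ξ(t) for the register contents at the start of round t.

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Simulation Theorem.** *Fix a finite set of gates. There are constants C and R such that every program of length g over these gates has:*

- *a strictly positive matrix A of order at most Cg²;*
- *an integer m ≥ 1 and a multi-affine map E;*
- *for each register j, a linear form $\ell_j$ with coefficients in {0, ±1}.*

*For every legal run, $x^0=E(\xi(0))$ is a positive probability vector, and its orbit $x^k=T_A^k(x^0)$ satisfies:*

*(a) $x^{mt}=E(\xi(t))$ and $Rm\,\ell_j(x^{mt})=\xi_j(t)$ for all t;*

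*(b) the nonzero numbers among $Rm\,\ell_j(x^k)$, for $mt\le k\le m(t+1)$, are exactly the nonzero values held by register j during round t.*

*If the gates are defined over ℚ, then A and E are rational and can be computed in time polynomial in g.*

A program with a single gate shows that every regular automorphism of a compact real algebraic set is the restriction of a power of some $T_A$ to an embedded copy of that set. By Sec. 2, a non-injective map cannot be represented in this way.

The proof has three steps. We reduce gates to updates of two-label cells, turn each update into one positive matrix, and replace the resulting periodic sequence of matrices by a single matrix.

### From gates to moves

A *cell* holds a number $u_i\in(-1,1)$, which stands for the two certainties $(1\pm u_i)/2$. A *move* specifies a target cell i and two multi-affine functions $L_+,L_-$ of some other cells. Both must be positive whenever their arguments are all ±1. The move changes only cell i, by

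$$1\pm u_i'=(1\pm u_i)L_\pm/S,\qquad S=\tfrac12\big[(1+u_i)L_++(1-u_i)L_-\big].\tag{2}$$

Equivalently, it adds $\frac12\ln(L_+/L_-)$ to artanh $u_i$.

**Lemma 1.** *Let $X\subset(-1,1)^d$ be a compact real algebraic set, and let f be regular on X with |f| < 1. There is a finite sequence of moves with the following effect whenever d argument cells hold u ∈ X and the scratch cells hold zero. It adds artanh f(u) to the artanh of a target cell and restores every other cell. Only one of its moves changes the target, and none changes an argument.*

*Proof.* Write f = P/Q with Q > 0 on X, multiplying numerator and denominator by Q if necessary. Let Z ≥ 0 be a polynomial with zero set X. The polynomials Q ± P are positive near X. By compactness, for a large constant B the polynomials

$$G_\pm=Q\pm P+BZ$$

are positive on $[-2,2]^d$. On X their ratio is (1+f)/(1−f).

The move with $L_\pm=1\pm u_j/2$ puts $u_j/2$ into an empty cell. Make D such copies of each argument. In $G_\pm(2y)$, replace each power $y_j^k$ by the average of the products of k distinct copies of $y_j$. This gives multi-affine functions $L_\pm$, equal to $G_\pm(u)$ on the actual copies.

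Now assign arbitrary values ±1 to the copies, and let $\bar y_j$ be their means. The average of products of k distinct copies differs from $\bar y_j^{\,k}$ by at most k²/D. This is because k independent samples of an index collide with probability at most k²/(2D). Hence $L_\pm=G_\pm(2\bar y)+O(1/D)$ uniformly, which is positive for large D. (This is the classical Bernstein–Pólya positivity argument.)

Apply this move to the target. Then erase the copies with the moves $L_\pm=1\mp u_j/2$. ∎

Choose an integer R larger than the absolute value of every coordinate in the domains and images of the gates. Store each register value, divided by R, in a cell. Lemma 1, applied to f or −f, can load the value of f into an empty cell or erase it from a cell that holds it. We can therefore perform a gate by Bennett's method [10]:

$$(\xi,0)\to(\xi,\Phi\xi)\to(0,\Phi\xi)\to(\Phi\xi,\Phi\xi)\to(\Phi\xi,0).\tag{3}$$

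The second arrow uses $\Phi^{-1}$. Throughout (3), a register's cell represents its old value, zero, or its new value.

Since the set of gates is fixed, a round becomes m = O(g) moves, each involving a bounded number of cells. We add idle moves, with $L_\pm=1$, until m ≥ 13.

### From moves to matrices

Let $B_s$ be the set of cells involved in move s, including its target. Define a vector x(u) with coordinates

$$x_{s,\alpha}(u)=\prod_{i\in B_s}\frac{1+\alpha_iu_i}{2},\qquad 0\le s<m,\quad\alpha\in\{\pm1\}^{B_s}.$$

There are O(m) coordinates. For each s, those in block s sum to 1.

**Lemma 2.** *For each move s there is a strictly positive matrix $A_s$ such that $x(u)\circ A_sx(u)=S\,x(u')$, with S and u′ as in (2).*

*Proof.* Any multi-affine function L of the cells in $B_s$ satisfies

$$L(u)=\sum_\alpha\big(L(\alpha)-m\eta\big)x_{s,\alpha}(u)+\eta\sum_{s',\alpha}x_{s',\alpha}(u).$$

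If every L(α) is positive, take $\eta=\min_\alpha L(\alpha)/(2m)$. This expresses L as a linear form in x(u) with all coefficients positive. It applies to $L_+$, $L_-$ and S.

Let i be the target. Take row (s′, α) of $A_s$ to be the form for $L_{\alpha_i}$ if $i\in B_{s'}$, and the form for S otherwise. The identity follows from (2). ∎

### From many matrices to one

We now let the process keep its own time. No coordinate of a positive orbit can be switched off, so we use a clock whose phases are separated only approximately. The matrix entries then compensate exactly for the overlap.

**Lemma 3.** *Let m ≥ 13, and let $A_0,\dots,A_{m-1}$ be matrices of order n with entries in [1/H, H]. There are positive vectors $c(t)\in\mathbb R^{4m}$, indexed modulo m, and a strictly positive matrix A of order 4mn such that, for all x and t,*

$$(c(t)\otimes x)\circ A(c(t)\otimes x)=c(t+1)\otimes(x\circ A_tx).$$

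*Proof.* Regard $\omega_t=e^{2\pi it/m}$ and $a_\sigma=e^{2\pi i\sigma/(4m)}$ as vectors in the plane. Take an integer $\Theta\ge2m^2\ln(192mH^2)$. Let $c_\sigma(t)$ be a rational number within a factor 2 of $\exp(\Theta\langle a_\sigma,\omega_t\rangle)$.

Fix τ, λ, λ′ and put

$$\psi(t)=\frac{c_\tau(t+1)}{c_\tau(t)}A_t(\lambda,\lambda').$$

It suffices to write ψ as a combination of all the functions $c_\sigma$ with strictly positive coefficients. Those coefficients will be the entries $A((\tau,\lambda),(\sigma,\lambda'))$.

The number ψ(t) is within a factor 4H of $\exp(\Theta\langle\beta,\omega_t\rangle)$, where

$$\beta=(\bar\omega_1-1)a_\tau,\qquad|\beta|\le2\pi/m<1/2.$$

For each s, the ray $\beta+\rho\omega_s$ meets the unit circle at some ρ ≥ 1/2. Choose $a_{\sigma(s)}$ within distance π/(4m) of that point. For t ≠ s, put $\delta=|\omega_s-\omega_t|\ge4/m$. Since $\langle\omega_s,\omega_s-\omega_t\rangle=\delta^2/2$,

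$$\langle a_{\sigma(s)}-\beta,\ \omega_s-\omega_t\rangle\ge\frac{\delta^2}{4}-\frac{\pi\delta}{4m}\ge\frac{4-\pi}{m^2}>\frac1{2m^2}.$$

Consider the matrix

$$W_{ts}=\frac{c_{\sigma(s)}(t)/\psi(t)}{c_{\sigma(s)}(s)/\psi(s)}.$$

Its diagonal entries are 1. Its other entries are positive and at most $64H^2e^{-\Theta/(2m^2)}\le1/(3m)$. Thus $\|W-I\|_\infty\le1/3$.

Choose η > 0 so small that $v_t=1-\eta\sum_\sigma c_\sigma(t)/\psi(t)$ lies in [0.9, 1] for every t. By the Neumann series, $y=W^{-1}v$ satisfies $\|y-v\|_\infty\le1/2$, so y is positive. The equation Wy = v reads

$$\psi(t)=\eta\sum_\sigma c_\sigma(t)+\sum_s\frac{y_s\psi(s)}{c_{\sigma(s)}(s)}\,c_{\sigma(s)}(t),$$

which is the required combination. ∎

*Proof of the Simulation Theorem.* Apply Lemma 3 to the matrices of Lemma 2. The order of A is O(m²) = O(g²). If the cells hold u after k moves, the normalized state is

$$\frac{c(k)}{\sum_\sigma c_\sigma(k)}\otimes\frac{x(u)}m.$$

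Define E by this expression with k = 0 and empty scratch cells.

For register j, choose a block $B_s$ containing its cell. Let $\ell_j$ have coefficient $\alpha_j$ at each coordinate (σ, s, α), and zero on the other blocks. Its value is $u_j/m$. Statements (a) and (b) now follow from (3).

For rational gates, all choices can be rational. Lemma 1 is needed only for a fixed finite list of functions, and H = O(m). We may take Θ = O(m² log m), so the clock entries have polynomial bit length. The indices σ(s) can be found by testing the bound on the entries of W. What remains is to solve polynomially many rational linear systems. ∎

## 5. CLOCKS AND THE PROOF OF THE DELAY THEOREM

### Attaching a tie to a program

**Lemma 4.** *Take a legal run in which one register o is always nonnegative. Adding two labels to its simulation gives a twin process with positive diagonal that satisfies (i), with the two new labels maximal. If o is zero throughout rounds 0, …, t−1, the two labels are tied through iteration mt. If o is always zero, equivalence holds. Otherwise the certainty of the first new label tends to 1.*

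*Proof.* Scale A so that its entries are at most 1/4, which does not change $T_A$. Write $\ell=\ell_o$. For old labels λ, λ′ and new labels $\mu_1,\mu_2$, define r by the table

| | $\mu_1$ | $\mu_2$ | $\lambda'$ |
|---|---|---|---|
| $\mu_1$ | 1 | 1/2 | $(3+\ell_{\lambda'})/4$ |
| $\mu_2$ | 1/2 | 1 | 3/4 |
| $\lambda$ | 0 | 0 | $A(\lambda,\lambda')$ |

Start with certainty 2/5 on each new label and $x^0/5$ on the old labels. The left side of (i) is 3/5, and the right side is at most 1/4.

At iteration k the old labels hold $\varepsilon_kx^k$ for some $\varepsilon_k>0$. Their supports are at most 1/4, while those of the new labels are at least 1/2. Hence $\varepsilon_k$ decreases to zero. Also,

$$Q^k(\mu_1)-Q^k(\mu_2)=\tfrac12\big(p^k(\mu_1)-p^k(\mu_2)\big)+\tfrac14\varepsilon_k\ell(x^k).$$

By the Simulation Theorem, $\ell(x^k)\ge0$. The tie persists while $\ell(x^k)=0$, and if this is always so, equivalence holds.

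Otherwise the ratio $\theta_k=p^k(\mu_1)/p^k(\mu_2)$ eventually exceeds 1. The new labels have total certainty at least 4/5, and $Q^k(\mu_2)\le1$. So from then on

$$\frac{\theta_{k+1}}{\theta_k}\ge1+\frac25\cdot\frac{\theta_k-1}{\theta_k+1}.$$

Thus $\theta_k\to\infty$ and $p^k(\mu_1)\to1$. ∎

### A reversible test for one root of unity

It remains to write a short program that waits a long time. As is usual for non-elementary lower bounds, we stack counters, each exponentially longer than the last. Here they must be built from a fixed finite set of gates on compact sets.

A complex number of modulus one occupies two registers. A real line in $\mathbb R\times\mathbb C^2=\mathbb R^5$ is stored as its orthogonal projection matrix Π. These matrices form the compact algebraic set defined by $\Pi^2=\Pi=\Pi^{\mathsf T}$ and tr Π = 1. An invertible linear map V acts by the regular formula $\Pi\mapsto V\Pi V^{\mathsf T}/\mathrm{tr}(V\Pi V^{\mathsf T})$. Consequently

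$$\Gamma:\ (z_1,z_2,[b_0:b_1:b_2])\longmapsto(z_2,\ z_1z_2,\ [b_0:b_2:b_1+z_1b_2]),\qquad|z_1|=|z_2|=1,$$

is a gate.

Call (1, z, [1:0:1]) the *home state* for z. Let $F_k$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$, and put $D_n(z)=\sum_{j<n}z^j$. Since $D_a+z^aD_b=D_{a+b}$, applying Γ exactly K times to the home state gives

$$\big(z^{F_K},\ z^{F_{K+1}},\ [1:D_{F_K}(z):D_{F_{K+1}}(z)]\big).\tag{4}$$

The quantity

$$\rho(\Pi)=\frac{|b_1|^2}{b_0^2+|b_1|^2+|b_2|^2}$$

is a sum of two diagonal entries of Π. Suppose that K ≥ 1 and $z^{F_K}=1$. In state (4), ρ is zero unless z = 1, when it equals

$$\gamma_K=\frac{F_K^2}{1+F_K^2+F_{K+1}^2}\ge\frac16.$$

Thus K steps distinguish one of the $F_K$ roots of unity from all the others.

### Stacking the clocks

A *level* reads an input bit e. It holds a state for Γ, a direction bit d, an output register f that is initially zero, and two unit complex numbers ζ and κ that never change. It has four instructions.

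1. Apply Γ if d = 0, and $\Gamma^{-1}$ if d = 1.
2. Add $6e(1-d)\,\mathrm{Re}(\kappa)\,\rho(\Pi)$ to f.
3. Subtract the same quantity from f.
4. If e = d = 1, multiply $z_2$ by ζ. Then replace d by d xor e.

Each instruction is a gate defined over ℚ, with the bits ranging over {0,1}. Instruction 2 maps the set with f = 0 onto the graph of a polynomial, and instruction 3 is its inverse. Since ζ and κ are register contents, every level uses the same four gates.

A *K-clock* is a bit that equals 1 in exactly one residue class of rounds modulo K. Suppose that e is a K-clock with e = 1 in the rounds t ≡ −1. Set

$$\zeta=e^{2\pi i/F_K},\qquad\mathrm{Re}\,\kappa=1/(6\gamma_K),$$

and start at home with z = 1 and d = 0.

The level runs forward for K rounds and backward for K rounds. It is then at home again, and z is multiplied by ζ. Round 2Kj therefore begins at home with $z=\zeta^j$.

The factor e(1−d) is nonzero only when the level has just reached state (4). Hence f, read between instructions 2 and 3, equals 1 when t ≡ K−1 modulo $2KF_K$, and equals 0 otherwise. It is a $2KF_K$-clock. We can give it any phase by starting the whole system from a later round.

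Give level 1 the constant input 1, and give each later level the output of the preceding one. In a round, execute instructions 1 and 2 level by level in increasing order. Then execute instructions 3 and 4 level by level in decreasing order. Each input is thus present whenever it is used.

By induction, the first j levels have a legal run whose output is a $K_j$-clock of any desired phase, where

$$K_0=1,\qquad K_{j+1}=2K_jF_{K_j}.$$

We have $K_1=2$, and $F_K\ge2^{(K-2)/2}$ for K ≥ 2. So $K_{j+1}/2\ge2^{K_j/2}$ for j ≥ 1, and therefore $K_{h+1}\ge2\,\mathrm{tow}(h)$.

### Completion of the proofs

*Proof of the Delay Theorem.* Put $K=K_{h+1}$ and $q=F_K$, so that $q\ge K-1\ge\mathrm{tow}(h)$. Arrange that the output of level h+1 equals 1 in the rounds t ≡ −1 modulo K.

Add a final level with ζ = 1, started with d = 0 in the home state for an arbitrary z on the unit circle. In its instructions 2 and 3, use the quantity $e(1-d)|z_1-1|^2$ instead, and call its output o. By (4), o takes the value $|z^q-1|^2$ in the rounds t ≡ K−1 modulo 2K, and is otherwise zero.

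The program has length O(h) over a fixed set of rational gates. The Simulation Theorem and Lemma 4 give a rational matrix r of order O(h²), independent of z. Only two initial register values, Re z and Im z, depend on z. Since E is multi-affine, $p^0(z)$ has degree at most two in them.

Lemma 4 gives (a), (c) and (d). It also shows that the tie lasts through iteration $m(K-1)\ge\mathrm{tow}(h)$, which is (b). ∎

*Proof of the Hardness Theorem.* Take a deterministic polynomial-space machine that halts on every input. The Euler tour of Lange, McKenzie and Tapp [11] gives a permutation of strings of polynomial length, computable together with its inverse in polynomial time. Its orbit from the starting string visits exactly the configurations in the connected component of the initial configuration. That component contains a single halting configuration. So the orbit visits an accepting configuration if and only if the input is accepted.

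By Bennett's method, one step of this permutation can be performed in place by polynomially many Toffoli and NOT gates, with all scratch bits restored. These are gates in our sense, on {0,1}³ and {0,1}. In each round, also compute whether the current configuration accepts, copy the answer into a separate bit o, and undo that copy and computation.

The Simulation Theorem and Lemma 4 now produce, in polynomial time, a rational twin process satisfying (i). Equivalence holds for it exactly when the input is rejected. Since PSPACE is closed under complement, the theorem follows. ∎
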